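# Sequences of regressions and their cancellations

Claude

*Autonomous unpublished manuscript*

***ABSTRACT:*** *We ask how many conditioning sets can cancel the same dependence in a traceable regression. We count an independence only if it is isolated, that is, lost when any one conditioning variable is added or removed. A regression graph implies at most one of these per variable pair. By contrast, a regular Gaussian distribution can have one for half of all conditioning sets, which is the maximum for traceable regressions. If two pairs reach this maximum, the Gaussian correlations are necessarily values of a Jacobi elliptic function. We also classify the ways in which an independence can depend on the size of the conditioning set when there are arbitrarily many variables. Traceable regressions permit uncountably many patterns. Gaussian distributions permit six kinds, and only alternation lets an isolated independence recur at another size.*

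## 1 Introduction and motivation

**Path cancellations.** A regression graph predicts for each variable pair and each conditioning set whether a dependence is induced. Wermuth (2012) introduced traceable regressions as distributions in which such predictions can be followed along paths. They are singleton-transitive but need not be set-transitive. Extending an example of Cox and Wermuth (1993), she gave a Gaussian family in which a pair is independent marginally and, through a path cancellation, again given a whole block of further variables.

An analyst who meets an independence may try other sets of regressors and trust the finding if it keeps returning. This raises the question of **how often a mere cancellation can return, and for which conditioning sets**. To discard repetitions caused by irrelevant variables, we count only isolated independences.

One would expect these to be rare in a Gaussian distribution of $n$ variables. If the other $n-2$ variables are mutually independent, the partial covariances of a pair are shifted subset sums. By the theorem of Erdős (1945), the proportion of isolated zeros is then $O(n^{-1/2})$. In general, fewer than $n^2$ parameters have to serve $2^{n-2}$ conditioning sets.

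**Frequent cancellations and their causes.** Nevertheless, the largest possible proportion is one half for every $n\ge4$. For even $n$ it can be reached by $n/2$ pairs simultaneously. Each of these pairs then has partial correlation zero given any even number of variables, and a fixed absolute value, as close to one as desired, given any odd number.

Our two main results show that this behaviour is rigid. By Proposition 3, two extremal pairs force the whole correlation matrix into one of two elliptic families. By Proposition 5, alternation has no Gaussian analogue with any other spacing, regular or irregular. Thus Gaussian families obey constraints on cancellations that the properties of traceable regressions do not capture.

**Related work.** Gaussian independence structures were classified for four variables by Lněnička and Matúš (2007). Boege and Kahle (2020) constructed abstract structures, satisfying the axioms of traceable regressions, with a number of isolated statements of order $n2^n$. By their counting argument, almost none of these is Gaussian. Drton et al. (2024) studied the consequences of one added independence. Leonelli (2026) used a condition that excludes cancellations under conditioning on two more variables. Martínez-Rivera (2018) classified vanishing almost-principal minors by their order, for all pairs jointly rather than for one pair.

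The effect of conditioning on elliptic kernels is known. The recursion behind Proposition 2 is a special case of a formula of McCullough and Shen (1994). Katori and Shirai (2022) applied that formula to Gaussian analytic functions and noted pairs of marginally independent points. The extremal property, its converse and the classification of patterns appear to be new.

**Structure of the paper.** Section 2 contains the definitions. In Section 3, we bound the number of isolated independences and give families that attain the bounds. These families are characterized in Section 4. Patterns of cancellation are classified in Section 5, and open points are listed in Section 6.

## 2 Definitions and terminology

**Traceable regressions.** We consider variables $Y_j$ with labels in a node set $N$ of size $n\ge4$, and omit the union sign. We write $i\perp k|c$ for conditional independence and $i\pitchfork k|c$ for its negation. The set $c\triangle h$ results from $c$ by adding node $h$ if it is absent and removing it if it is present.

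All distributions satisfy symmetry, contraction, decomposition and weak union. The additional properties of **traceable regressions** are, for disjoint sets $a,b,c,d$ and single nodes $i,k,h$,

- composition: $(a\perp b|d$ and $a\perp c|d)\implies a\perp bc|d$,
- intersection: $(a\perp b|cd$ and $a\perp c|bd)\implies a\perp bc|d$,
- singleton transitivity: $(i\perp k|d$ and $i\perp k|hd)\implies(i\perp h|d$ or $k\perp h|d)$.

A distribution with these properties is generated over an edge-minimal directed acyclic graph for any ordering of the nodes, so no graph needs to be fixed. Set transitivity is the last property with sets in place of $i,k,h$.

Regular Gaussian distributions are traceable. For them, $i\perp k|c$ means that the partial covariance $\sigma_{ik|c}$ is zero, and

$$
\sigma_{ik|hc}=\sigma_{ik|c}-\frac{\sigma_{ih|c}\,\sigma_{hk|c}}{\sigma_{hh|c}},
\qquad
\sigma_{ik|c}\det\Sigma_{cc}=\det\begin{pmatrix}\sigma_{ik}&\Sigma_{ic}\\ \Sigma_{ck}&\Sigma_{cc}\end{pmatrix}.
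\tag{1}
$$

For a split $N=(a,b)$, the **induced graph of a distribution** couples $j,l$ when $j\pitchfork l\,|\,b\setminus jl$. It describes the regression of $Y_a$ on $Y_b$ together with the concentration graph of $Y_b$.

**Definition 1. Isolated independences and alternating pairs.** An independence $i\perp k|c$ is **isolated** if $i\pitchfork k|c\triangle h$ for every $h\notin\{i,k\}$. It is **strictly isolated** if $i$ and $k$ are each coupled to all other nodes in every induced graph with $b\setminus ik=c\triangle h$ for some such $h$.

A pair $i,k$ is **even** if $i\perp k|c$ holds exactly when $|c|$ is even, and **odd** if it holds exactly when $|c|$ is odd. In both cases the pair is **alternating**.

The next standard observation shows that an independence is isolated just when no third variable accounts for it.

**Lemma 1. Independences in three nodes.** *In a traceable regression, let $i\perp k|c$, $h\notin\{i,k\}$ and $d=c\setminus h$. Then $i\perp k|c\triangle h$ holds if and only if at least one of the following holds:*

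$$
i\perp h|d,\qquad i\perp h|kd,\qquad k\perp h|d,\qquad k\perp h|id .
$$

*Proof.* Necessity is singleton transitivity. Conversely, either of the first two statements combines with $i\perp k|c$ to $i\perp kh|d$, by composition, contraction or intersection. Decomposition and weak union then give $i\perp k|d$ and $i\perp k|hd$. The other two cases are symmetric. $\square$

**Isolated independences as cancellations.** In a regression graph, an anterior of $i$ is a node from which $i$ is reached by a path of full lines and of arrows pointing towards $i$. Let $\mathrm{ant}_{ik}$ contain the anteriors of $i$ and of $k$, excluding $i,k$.

**Lemma 2. Isolated independences implied by a graph.** *If a regression graph implies $i\perp k|c$ with $c\ne\mathrm{ant}_{ik}$, then it implies $i\perp k|c\triangle h$ for some $h$.*

*Proof.* Take the subgraph induced by $ikc$ and its anteriors. Join two nodes if they are connected in it by an edge or by a path having only collision nodes as inner nodes. The regression graph implies $i\perp k|c$ if and only if $c$ separates $i$ from $k$ in this undirected graph; see Richardson and Spirtes (2002), Theorem 3.18.

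If $c\subsetneq\mathrm{ant}_{ik}$, adding an anterior to $c$ leaves the undirected graph unchanged. If $c$ contains response nodes outside $\mathrm{ant}_{ik}$, remove one that has no descendant in $c$. The new undirected graph is a subgraph of the old one and omits this node. In the remaining case, the nodes of $c\setminus\mathrm{ant}_{ik}$ are context nodes with no path to $i$ or $k$ in the induced subgraph, and any of them can be removed. $\square$

Hence, whatever the generating graph, all isolated independences of a pair except at most one hold in spite of an active path. In this sense they are cancellations.

## 3 Counting isolated independences

**Bounds for traceable regressions.** We regard the subsets of a given set as the vertices of a cube, with an edge between $c$ and $c\triangle h$.

**Proposition 1. Numbers of isolated independences.** *In a traceable regression,*

*(i) a pair has at most $2^{n-3}$ isolated independences, with equality if and only if it is alternating;*

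*(ii) if $i,k$ is alternating, then $i\pitchfork h|c$ and $k\pitchfork h|c$ for every other node $h$ and all conditioning sets;*

*(iii) there are at most $n2^{n-3}$ isolated independences in total;*

*(iv) at most $n2^{n-4}$ independences are strictly isolated, with equality if and only if $N$ is partitioned into alternating pairs.*

*Proof.* (i) In the cube of subsets of $N\setminus ik$, no two isolated independences are neighbours, so they occupy at most half of the vertices. With equality, every edge has exactly one occupied endpoint. As the cube is connected, the pair is then alternating. The converse is clear.

(ii) For every $d\subseteq N\setminus ikh$, exactly one of $i\perp k|d$ and $i\perp k|hd$ holds. Apply Lemma 1.

(iii) In the cube $Q_i$ of subsets of $N\setminus i$, mark the edge $\{c,kc\}$ when $i\perp k|c$. By Lemma 1, the edge of an isolated independence meets no other marked edge. Thus $Q_i$ has at most $2^{n-2}$ such edges. Each independence is counted in two of the $n$ cubes.

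(iv) Let $U$ consist of the endpoints of the edges in $Q_i$ that belong to strictly isolated independences. By Definition 1, each vertex of $U$ has exactly one neighbour in $U$. A square of $Q_i$ therefore contains at most two vertices of $U$. Averaging over squares gives $|U|\le2^{n-2}$, and the bound follows.

With equality, every square of every $Q_i$ contains exactly two vertices of $U$. Let $i\perp k|c$ be strictly isolated, and let $h,l$ be distinct nodes other than $i,k$. Neither $c\triangle h$ nor $k(c\triangle h)$ lies in $U$. So the other two vertices of their square in the directions $k,l$ do, which means that $i\perp k|c\triangle h\triangle l$ is strictly isolated. Repeating this step shows that $i,k$ is alternating. By (ii), alternating pairs are disjoint and all their independences are strictly isolated. This proves both directions. $\square$

**Two elliptic Gaussian families.** Let $\operatorname{sn},\operatorname{cn},\operatorname{dn}$ be the Jacobi functions of modulus $0<\kappa<1$, with quarter period $K$ and $\kappa'=(1-\kappa^2)^{1/2}$. We use the following facts; see Whittaker and Watson (1927), Chapter 22.

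The function $\operatorname{sn}$ is odd and the other two are even. A shift by $2K$ changes the signs of $\operatorname{sn}$ and $\operatorname{cn}$. Modulo $2K$, their only real zeros are $0$ and $K$, respectively, while $\operatorname{dn}t\ge\operatorname{dn}K=\kappa'$. Further, $\operatorname{sn}^2+\operatorname{cn}^2=1=\operatorname{dn}^2+\kappa^2\operatorname{sn}^2$ and

$$
\operatorname{cn}(t-K)=\kappa'\frac{\operatorname{sn}t}{\operatorname{dn}t},\qquad
\operatorname{sn}(t+K)=\frac{\operatorname{cn}t}{\operatorname{dn}t},\qquad
\operatorname{dn}(t+K)=\frac{\kappa'}{\operatorname{dn}t}.
$$

The addition theorems give

$$
\begin{aligned}
\operatorname{cn}(s-t)-\operatorname{cn}s\,\operatorname{cn}t&=\operatorname{sn}s\,\operatorname{sn}t\,\operatorname{dn}(s-t),\\
\operatorname{dn}(s-t)-\operatorname{dn}s\,\operatorname{dn}t&=\kappa^2\operatorname{sn}s\,\operatorname{sn}t\,\operatorname{cn}(s-t).
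\end{aligned}
\tag{2}
$$

For real $t_1,\dots,t_n$, distinct modulo $2K$, the **cn-family** has $\sigma_{jl}=\operatorname{cn}(t_j-t_l)$ and the **dn-family** has $\sigma_{jl}=\operatorname{dn}(t_j-t_l)$.

**Proposition 2. Independences of the elliptic families.** *Both matrices are positive definite. A pair with $t_i-t_k\equiv K\pmod{2K}$ is even in the cn-family and odd in the dn-family, and all its nonzero partial correlations are $\pm\kappa'$. No other pair has an independence.*

*Proof.* Put $s_j=\prod_{h\in c}\operatorname{sn}(t_j-t_h)$, which is nonzero for $j\notin c$. Induction with (1) and (2) gives

$$
\sigma_{jl|c}=\gamma\, s_js_l\,g(t_j-t_l),\qquad \gamma>0,
$$

where $g$ is the starting function for even $|c|$ and the other one of $\operatorname{cn},\operatorname{dn}$ for odd $|c|$. All pivots $\sigma_{jj|c}$ are positive, so the matrix is positive definite. The partial correlations are $\pm g(t_j-t_l)$, and the remaining claims follow. $\square$

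The bound in (i) is thus attained for every $n$. For even $n$, the choice $t_j=2Kj/n$ attains the bound in (iv). An even pair violates set transitivity for all disjoint sets $d$ and $c\neq\emptyset$ of even size: it is independent given $d$ and given $cd$, although both of its variables depend on $Y_c$ given $Y_d$.

**Example: four variables.** In the cn-family with points $0,K,t,t+K$, one has $\sigma_{12}=\sigma_{34}=0$. The correlations between the two pairs form the matrix

$$
\begin{pmatrix}u&-v\\ v&u\end{pmatrix},\qquad u=\operatorname{cn}t,\quad v=\operatorname{cn}(t-K).
$$

This is a multiple of an orthogonal matrix, so we recover the smallest member of the family in Wermuth (2012). For larger orthogonal blocks, the independences displayed there are no longer isolated.

## 4 Gaussian distributions with alternating pairs

**One alternating pair.** The exponentially many independences of an even pair follow from those of order at most two.

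**Lemma 3. Propagation to all even orders.** *Let $\Sigma$ be a positive definite correlation matrix with $\sigma_{ik}=0$, in which $u_j=\sigma_{ij}$ and $v_j=\sigma_{kj}$ are nonzero for all other nodes $j$. The following are equivalent:*

*(i) $i\perp k|c$ whenever $|c|=2$;*

*(ii) $i\perp k|c$ whenever $|c|$ is even;*

*(iii) for all $j,l\notin\{i,k\}$,*

$$
\sigma_{jl}\,(u_jv_l+u_lv_j)=u_jv_j+u_lv_l .
\tag{3}
$$

*Proof.* For $c=\{j,l\}$, the determinant in (1) is the difference of the two sides of (3). For $j=l$, equation (3) is trivial. It remains to derive (ii) from (iii).

Put $T_{jl}=\sigma_{jl}/(u_ju_l)$, $r_j=v_j/u_j$ and $d_j=u_j^{-2}$. Then (3) reads $(r_j+r_l)T_{jl}=r_jd_l+r_ld_j$, which says that $L_{jl}=(T_{jl}-d_l)/r_l$ is skew-symmetric. Up to a nonzero factor, the transposed determinant in (1) is

$$
\det\begin{pmatrix}0&r_c^{\mathsf T}\\ \mathbf 1&T_{cc}\end{pmatrix}
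=-\Big(\prod_{l\in c}r_l\Big)\det\begin{pmatrix}0&-\mathbf 1^{\mathsf T}\\ \mathbf 1&L_{cc}\end{pmatrix}.
$$

Here $d_l$ times the first column has been subtracted from column $l$, and $r_l$ has been factored out. The last matrix is skew-symmetric of order $|c|+1$, hence singular for even $|c|$. $\square$

A single even pair leaves considerable freedom. Start from a cn-family with one even pair and otherwise generic points. One may perturb all $u_j,v_j$ slightly and solve (3) for the other correlations, and the pair stays even. A second alternating pair removes this freedom.

**Proposition 3. Two alternating pairs force an elliptic family.** *If a regular Gaussian distribution of $n\ge5$ variables has two alternating pairs, then its covariance matrix belongs to a cn-family or a dn-family after the variables are multiplied by suitable nonzero constants.*

*Proof.* By Proposition 1(ii), the pairs are disjoint, say $1,2$ and $3,4$. Following Studený (1989), consider the sum of mutual informations

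$$
I(1;2)+I(1;2|34)+I(3;4|1)+I(3;4|2).
$$

Written in entropies, it is seen to be unchanged when the two pairs are interchanged. If one pair were even and the other odd, it would be zero in one order and positive in the other. So the pairs have the same type.

*Even pairs: the first two rows.* The argument for even pairs needs only $n\geq4$. Standardize, and put

$$
u_j=\sigma_{1j},\qquad v_j=\sigma_{2j},\qquad p_j=u_jv_j,\qquad q_j=u_j^2+v_j^2 .
$$

For $j\ge3$, we have $p_j\ne0$ by Proposition 1(ii) and $q_j<1$ by positive definiteness. Equation (3), used for each pair with the other pair as $j,l$, gives $p_3+p_4=0$ and $u_3u_4+v_3v_4=0$. After a possible sign change of $Y_4$, this means $(u_4,v_4)=(-v_3,u_3)$.

For $j\ge5$, put $A=u_3v_j+v_3u_j$ and $B=u_3u_j-v_3v_j$. Use (3) for the first pair with $\{3,j\}$ and $\{4,j\}$, and for the second pair with $\{1,j\}$:

$$
\sigma_{3j}A=p_j+p_3,\qquad \sigma_{4j}B=p_j-p_3,\qquad
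u_j(u_3\sigma_{4j}-v_3\sigma_{3j})=\sigma_{3j}\sigma_{4j}-p_3 .
\tag{4}
$$

Multiply the last equation by $AB=p_j(u_3^2-v_3^2)+p_3(u_j^2-v_j^2)$ and substitute the first two. This gives

$$
p_j^2q_3-p_3p_j(u_3^2-v_3^2)-2p_3^2u_j^2=p_j^2-p_3^2-p_3AB,
$$

that is, $p_j^2(1-q_3)=p_3^2(1-q_j)$. With $\theta=(1-q_3)/p_3^2>0$, all points $(u_j,v_j)$ therefore lie on the curve

$$
u^2+v^2+\theta u^2v^2=1 .
\tag{5}
$$

This is an elliptic curve in essentially the normal form of Edwards (2007). Choose $\kappa$ with $\theta=\kappa^2/\kappa'^2$. For $u=\operatorname{cn}t$, equation (5) gives $v^2=\kappa'^2\operatorname{sn}^2t/\operatorname{dn}^2t$. Hence $t\mapsto(\operatorname{cn}t,\operatorname{cn}(t-K))$ is a bijection from $\mathbb R/4K\mathbb Z$ onto the real curve. It assigns a point $t_j$ to each node, with $t_1=0$, $t_2=K$ and $t_4=t_3+K$.

*Even pairs: the other rows.* The matrix $\Sigma^*=(\operatorname{cn}(t_j-t_l))$ agrees with $\Sigma$ in rows 1 and 2. It satisfies (3) for both pairs, by Proposition 2 for distinct points and by continuity otherwise. We show that these equations determine all other entries.

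Since $A^2+B^2=q_3q_j>0$, the first two equations of (4) determine at least one of $\sigma_{3j},\sigma_{4j}$. The third is linear in the other one, with coefficient $\sigma_{3j|1}$ or $\sigma_{4j|1}$. These coefficients are nonzero by Proposition 1(ii). So rows 3 and 4 agree as well.

For distinct $j,l\ge5$, equation (3) determines $\sigma_{jl}$ unless its coefficient vanishes for both pairs. If it vanishes for the first pair, then also $p_j+p_l=0$. Thus $(u_l,v_l)=\pm(u_j,-v_j)$, that is, $t_j+t_l\equiv0\pmod{2K}$. For the second pair, it follows in the same way that $t_j+t_l\equiv2t_3\pmod{2K}$. Together these make $t_3$ a multiple of $K$, contrary to $p_3\ne0$.

Hence $\Sigma=\Sigma^*$. The points are distinct modulo $2K$ because $\Sigma$ is invertible.

*Odd pairs.* Given $Y_n$, both pairs are even. By the case just proved, we can scale the variables so that $\sigma_{nn}=1$ and $\sigma_{jl|n}=\operatorname{cn}(t_j-t_l)$. Let $u_j,v_j,\theta$ now refer to this conditional matrix, and put $z_j=\sigma_{jn}$.

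Border the conditional matrix by a row and column $n$ with entries $\sqrt{-1}\,z_j$ and diagonal entry one. The Schur complement of this diagonal entry is the covariance matrix of $Y_{N\setminus n}$. Thus $1\perp2|j$ and $3\perp4|1$ say that the bordered matrix satisfies (3) for the sets $\{j,n\}$ and $\{1,n\}$, respectively. In particular it satisfies (4) for node $n$. The step from (4) to (5) was a polynomial identity, so we obtain

$$
z_j(u_jz_2+v_jz_1)=z_1z_2-u_jv_j\quad(3\le j<n),\qquad
z_2^2(\theta z_1^2-1)=1+z_1^2 .
\tag{6}
$$

The factor $u_jz_2+v_jz_1$ is nonzero. Otherwise the nonzero numbers $z_1z_2$ and $u_jv_j$ would be equal and also of opposite sign.

Let $w(t)=\operatorname{dn}t/(\kappa\operatorname{sn}t)$, so that $w(t+K)=\kappa'/(\kappa\operatorname{cn}t)$. For $t\notin K\mathbb Z$, the point $(w(t),w(t+K))$ solves the last equation of (6). Every value $z_1^2>1/\theta$ arises in this way with all four combinations of signs. So $(z_1,z_2)=(w(-\tau),w(K-\tau))$ for some real $\tau\notin K\mathbb Z$.

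Now take a dn-family with $t_n=\tau$ and divide each other $Y_j$ by $\kappa\operatorname{sn}(t_j-\tau)$. By (2), it has $\sigma_{jl|n}=\operatorname{cn}(t_j-t_l)$ and $\sigma_{jn}=w(t_j-\tau)$. Hence $w(t_j-\tau)$ solves the first equation of (6), identically in $t_j$. At a pole of $w$, the factor $u_jz_2+v_jz_1$ would have to vanish. So $t_j\not\equiv\tau\pmod{2K}$ and $z_j=w(t_j-\tau)$ for all $j<n$. The given covariance matrix is therefore that of this rescaled dn-family. $\square$

Propositions 1 to 3 combine as follows.

**Corollary 1. The extremal Gaussian distributions.** *For even $n\ge6$, the largest number of strictly isolated independences in a traceable regression is $n2^{n-4}$. Up to scaling, the regular Gaussian distributions that attain it are exactly the members of the cn- and dn-families whose point set modulo $2K$ is invariant under a shift by $K$.*

## 5 Patterns of cancellation

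We ask next whether an independence can return in any other way, for instance with every third variable added.

**Definition 2. Patterns.** A set $Z$ of nonnegative integers is a **pattern** of a class of distributions if, for every $n$, the class contains a distribution of $n$ variables with a pair $i,k$ such that $i\perp k|c$ holds exactly when $|c|\in Z$.

**Patterns of traceable regressions.** The properties of Section 2 restrict only consecutive sizes.

**Proposition 4. Traceable patterns.** *The patterns of traceable regressions are the set of all nonnegative integers, the set of all positive integers, and all sets without two consecutive elements.*

*Proof.* Suppose that $m,m+1\in Z$, and let $|c|=m$. By singleton transitivity, each remaining node is independent of $i$ or of $k$ given $c$. At least half of them are of the same kind, say independent of $i$. For any set $d$ of these, composition and weak union give $i\perp k|cd$. As $n$ is arbitrary, $Z$ contains all integers from $m$ on.

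If $m\ge2$, let instead $|c|=m+1$. Each $h\in c$ is independent of $i$ or of $k$ given $c\setminus h$. Two nodes $h,l$ are of the same kind, say for $i$. Intersection gives $i\perp hl|c\setminus hl$. Contraction with $i\perp k|c$ and decomposition give $i\perp k|c\setminus hl$, so $m-1\in Z$. By repetition, $Z$ contains all positive integers.

The first two patterns are realized by independent variables and by a Gaussian Markov chain with endpoints $i,k$. For $Z$ without consecutive elements, let each variable be a vector of binary components taken from the following mutually independent blocks.

- For each pair other than $i,k$, one block gives the same fair bit to the two nodes and constants to all others.
- For each $c$ with $|c|\notin Z$, one block gives the nodes of $ikc$ uniformly distributed bits with even sum. Every other node receives a copy of the bit of $i$.

In a block of the second kind, $i\perp k|d$ fails only for $d=c$. An independence holds jointly if and only if it holds in every block. Hence the only independences are $i\perp k|c$ with $|c|\in Z$. The premises of composition, intersection and singleton transitivity are then never met, so the distribution is traceable. $\square$

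**Patterns of Gaussian distributions.** To exclude longer gaps, we need one result from algebraic geometry.

**Lemma 4. Units on a product.** (Rosenlicht, 1961.) *Over an algebraically closed field, a regular function without zeros on a product of two irreducible varieties is a product of such functions on the two factors.*

Let $F$ be an extension field of an algebraically closed field $\mathbb F$. The ring $F\otimes_{\mathbb F}F$ is a directed union of coordinate rings of varieties $X\times X$, with $X$ smooth, irreducible and affine. It is therefore an integrally closed domain, and by Lemma 4 each of its units has the form $x\otimes y$.

**Lemma 5. No gap exceeds two.** *No pattern of regular Gaussian distributions has $0$ and some $m\ge3$ as its two smallest elements.*

*Proof.* Suppose there is such a pattern. We show that the covariances of the conditioning variables must be diagonal plus low rank, and then that the condition for cancellation reduces to a subset sum.

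*Setting.* Take an ultraproduct of the covariance matrices over $n$. This gives, over an ordered field, an infinite symmetric array $(\sigma_{jl})$ with $j,l\in\mathbb N$, and sequences $u_j=\sigma_{ij}$, $v_j=\sigma_{kj}$. All finite sections are positive definite. Also $\sigma_{ik|c}$ is zero for $|c|=0,m$ and nonzero for the sizes in between. In particular $u_jv_j\ne0$. Let $\mathbb F$ be the algebraic closure of the ordered field.

Fix a free ultrafilter on $\mathbb N$, and let "almost all" refer to it. For tuples, the quantifiers are nested: for almost all $j$, for almost all $l$, and so on. Identify sequences, and likewise arrays, that agree almost everywhere. Then the sequences over $\mathbb F$ form a field $F$, and the arrays form a field $\Omega$. The map $x\otimes y\mapsto(x_jy_l)$ embeds $R=F\otimes_{\mathbb F}F$ in $\Omega$. Write $(x\otimes y)^{\mathsf T}=y\otimes x$, and let $S\in\Omega$ be the array $(\sigma_{jl})$.

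The elements $u,v$ of $F$ are linearly independent. Indeed, $u=\lambda v$ would give $\sigma_{ik|c}=-\lambda v_c^{\mathsf T}\Sigma_{cc}^{-1}v_c\ne0$ for almost all $c$ of size $m$.

For any set $b$ of size $m-2$ we have $\sigma_{ik|b}\ne0$, since $m\ge3$. Define $A_b\in R$ and $e\in F$ by

$$
A_b(j,l)=\Sigma_{jb}\Sigma_{bb}^{-1}\Sigma_{bl}+\frac{\sigma_{kj|b}\,\sigma_{il|b}}{\sigma_{ik|b}},
\qquad e_j=\sigma_{jj}-A_b(j,j).
$$

Applying (1) given $b$, and pivoting on the corner entry, gives

$$
\sigma_{ik|bd}\det\Sigma_{dd|b}=\sigma_{ik|b}\,\det\big(\sigma_{jl}-A_b(j,l)\big)_{j,l\in d}.
$$

With $|d|=1$ this shows $e\ne0$. With $|d|=2$ it shows

$$
(S-A_b)(S-A_b^{\mathsf T})=e\otimes e ,
\tag{7}
$$

where products are taken entry by entry, that is, in $\Omega$.

*Step 1: $S$ lies in $R$.* This is immediate if the rows $(\sigma_{hl})_l$ span a finite-dimensional subspace of $F$. Otherwise choose disjoint sets $b,b'$ of size $m-2$ such that $u$, $v$ and the rows indexed by $bb'$ are linearly independent.

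Let $V_b$ be the span of $u$, $v$ and the rows in $b$. These rows, together with $(\sigma_{il|b})_l$ and $(\sigma_{kl|b})_l$, form a basis of $V_b$. In this basis, $A_b+A_b^{\mathsf T}$ has the invertible coefficient matrix

$$
2\Sigma_{bb}^{-1}\ \oplus\ \sigma_{ik|b}^{-1}\begin{pmatrix}0&1\\1&0\end{pmatrix}.
$$

So this tensor determines $V_b$, and it differs from $A_{b'}+A_{b'}^{\mathsf T}$. Subtracting the equations (7) for $b$ and $b'$ gives a nontrivial linear equation for $S$. Thus $S$ lies in the field of fractions of $R$. By (7), it is also a root of a monic polynomial over $R$. As $R$ is integrally closed, $S\in R$.

*Step 2: $S$ is a symmetric tensor and $S-A_b$ has rank one.* For every $b$ of size $m-2$, both factors in (7) are now units of $R$. Hence

$$
S-A_b=x\otimes y,\qquad S-A_b^{\mathsf T}=x'\otimes y',
$$

with $xx'=\gamma e$ and $yy'=e/\gamma$ for some nonzero $\gamma\in\mathbb F$. The multiplication map $R\to F$ takes the same value at $A_b$ and at $A_b^{\mathsf T}$, so $xy=x'y'$. It follows that $xy=\varepsilon e$ with $\varepsilon=\pm1$, and then that $x'=\varepsilon\gamma y$ and $y'=\varepsilon x/\gamma$. Therefore $x'\otimes y'=y\otimes x$, which gives $S=S^{\mathsf T}$.

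*Step 3: a bordered matrix has rank two.* Choose vectors $\xi_j\in\mathbb F^r$, whose $r$ coordinate sequences are linearly independent in $F$, such that almost everywhere

$$
\sigma_{jl}=\xi_j^{\mathsf T}\Gamma\xi_l,\qquad u_j=p^{\mathsf T}\xi_j,\qquad v_j=q^{\mathsf T}\xi_j .
$$

By Step 2, $\Gamma$ is symmetric. Put $\delta_j=\sigma_{jj}-\xi_j^{\mathsf T}\Gamma\xi_j$ and

$$
H=\begin{pmatrix}0&p^{\mathsf T}\\ q&\Gamma\end{pmatrix}.
$$

For a tuple $b$, let $E$ have the columns $(0,\xi_h^{\mathsf T})^{\mathsf T}$ and let $D=\operatorname{diag}(\delta_h)$, for $h\in b$. Then $\Sigma_{bb}=E^{\mathsf T}HE+D$ for almost all tuples of any given length. Taking length $r+1$ shows that $\delta\ne0$ in $F$, since $\Sigma_{bb}$ is invertible.

For almost all $b$ of size $m-2$, consider

$$
H_b=(I-HE\Sigma_{bb}^{-1}E^{\mathsf T})H .
$$

The first factor has determinant $\det(I-\Sigma_{bb}^{-1}E^{\mathsf T}HE)=\det D/\det\Sigma_{bb}\ne0$. So $H_b$ and $H$ have the same rank. The corner entry of $H_b$ is $\sigma_{ik|b}\neq0$, and its other blocks contain the coefficients of $\sigma_{il|b}$, $\sigma_{kj|b}$ and $\sigma_{jl|b}$. The Schur complement of the corner is thus the coefficient matrix of $S-A_b=x\otimes y$, which has rank one. Hence $H$ has rank two.

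*Step 4: reduction to a subset sum.* The vectors $p,q$ are nonzero. If there were $\alpha,\beta$ with $\alpha^{\mathsf T}q=0=p^{\mathsf T}\beta$ and $\alpha^{\mathsf T}\Gamma\beta\ne0$, then $H$ would have rank at least three. Therefore $\Gamma=qf^{\mathsf T}+gp^{\mathsf T}$ for some vectors $f,g$.

Since $\sigma_{ik}=0$, the contribution of $\Gamma$ to the determinant in (1) can be removed by subtracting multiples of the first column and the first row. For almost all $c$ of size $m$, this leaves

$$
0=\sigma_{ik|c}\det\Sigma_{cc}=-\Big(\prod_{j\in c}\delta_j\Big)\sum_{j\in c}\frac{u_jv_j}{\delta_j}.
$$

Fixing the first $m-1$ indices shows that $u_jv_j/\delta_j$ equals one constant for almost all $j$. Then $m$ times this constant is zero, contrary to $u_jv_j\ne0$. $\square$

**Proposition 5. Gaussian patterns.** *The patterns of regular Gaussian distributions are exactly*

$$
\emptyset,\qquad \{m\}\ \ (m\ge0),\qquad \{0,2,4,\dots\},\qquad \{1,3,5,\dots\},\qquad \{1,2,3,\dots\},\qquad \{0,1,2,\dots\}.
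$$

*Proof.* The last two were realized by Gaussian distributions in Proposition 4, and the alternating ones in Proposition 2. For $\{m\}$, let the conditioning variables be independent with unit variances, with $u_j=v_j=1$, $\sigma_{ik}=m$ and large $\sigma_{ii},\sigma_{kk}$. Then $\sigma_{ik|c}=m-|c|$. The value $m=-1$ gives the empty pattern.

Conversely, by Proposition 4 we may assume that $Z$ has at least two elements and no two consecutive ones. Let $m$ be its least element. Conditioning on $m$ variables gives the Gaussian pattern $Z-m$, so $m+2\in Z$ by Lemma 5. Since $m+1\notin Z$, Lemma 3 applies to the conditional distributions and gives $Z=\{m,m+2,m+4,\dots\}$.

Suppose $m\ge2$, and take $c$ of size $m+2$. Consider the Gaussian distribution whose covariance matrix is the inverse of that of $Y_{ikc}$. It satisfies $i\perp k|d$ exactly when the original one satisfies $i\perp k|c\setminus d$; see Lněnička and Matúš (2007). This holds for $|d|=0,2$ and fails for $|d|=1$. By Lemma 3 it holds for $|d|=4$. Then $m-2\in Z$, a contradiction. $\square$

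The same list applies within every sufficiently large Gaussian distribution, without any assumption on its independences.

**Corollary 2. Unavoidable patterns.** *For each $t$ there is an $n$ with the following property. For any pair $i,k$ in any regular Gaussian distribution of at least $n$ variables, there are $t$ further nodes and a set $Z$ from Proposition 5 such that, for subsets $c$ of these nodes, $i\perp k|c$ holds exactly when $|c|\in Z$.*

*Proof.* Otherwise there are counterexamples of unbounded size. By Ramsey's theorem, they contain node sets of unbounded size on whose subsets the validity of $i\perp k|c$ depends only on $|c|$. Along a subsequence, the corresponding sets of sizes converge pointwise to a set $Z$. Marginalizing shows that $Z$ is a Gaussian pattern. The late members of the subsequence follow $Z$ for all sizes up to $t$, so they are not counterexamples. $\square$

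## 6 Discussion

The recurrence of an independence over many sets of regressors does not show that a graph accounts for it. In the elliptic families, a pair is exactly independent for half of all conditioning sets and can be strongly dependent for the other half. Yet any generating regression graph implies at most one of these independences. Adding or removing a single regressor reveals the cancellation.

The restriction to period two comes from the symmetry of real covariance matrices, which makes (7) a quadratic equation in one array. Circular complex Gaussian distributions are traceable as well, but permit every period. To see this, take distinct points $z_j$ on one ray from the origin in the right half-plane. Put $\sigma_{jl}=1/(z_j+\bar z_l)$, $\sigma_{il}=1/\bar z_l$, $\sigma_{jk}=1$ and $\sigma_{ik}=0$, with large variances for $Y_i,Y_k$. Cauchy's determinant gives $\sigma_{ik|c}=\zeta^{|c|}-1$, where $\zeta=-z_j/\bar z_j$ can be any root of unity other than one.

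Three points remain open. For independences that are isolated but not necessarily strictly so, we have located the maximal total number for even $n$ only between $n2^{n-4}$ and $n2^{n-3}$. The proof of Lemma 5 gives no explicit number of variables from which a given gap becomes impossible. Finally, we do not know whether a Gaussian pair with a fixed positive proportion of isolated independences must alternate on a large subset of the variables, after suitable conditioning.
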